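# The complexity of weight selection for generalized greedy multi-knapsack algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized greedy algorithm for the {0,1} multi-knapsack problem with $n$ items and $m$ constraints ranks the items by means of $m$ weights. Rinnooy Kan, Stougie and Vercellis asked for the complexity of selecting the best weights when $m$ grows more slowly than $n$. We answer this for binary encoded data and every nondecreasing, efficiently computable growth rate with $2\le m\le n+1$. Under polynomial reductions, the problem is complete for polynomial time with $O(m\log n)$ nondeterministic bits. With $m$ as a parameter it is W[P]-complete.

For fixed $m\ge2$ and $L$-bit data we compute optimal weights in time $n^{2m-2}L^{O(m)}$. The exponent of $n$ can be lowered for some $m$ if and only if circuit satisfiability can be decided exponentially faster than by exhaustive search. The lower bound extends to weights that are optimal within any constant factor. Finally, on instances in general position, dual multipliers used as weights lose at most $m$ times the largest profit against the best weights. No polynomial time choice of weights reduces this factor to $m-\varepsilon$, unless P = NP.

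*Keywords.* Multi-knapsack problem, greedy heuristic, parameter tuning, limited nondeterminism, circuit satisfiability, worst-case analysis.

## 1. Introduction

An instance of the multi-knapsack problem consists of capacities $b=(b_1,\dots,b_m)$ and $n$ items. Item $j$ has a profit $c_j$ and a column $a_j=(a_{1j},\dots,a_{mj})$ of requirements. The optimal value is

$$z^I=\max\Big\{\sum_{j=1}^n c_jx_j:\ \sum_{j=1}^n a_jx_j\le b,\ x\in\{0,1\}^n\Big\}.\tag{1}$$

The data are nonnegative integers written in binary, and the profits are positive. We write $c_{\max}$ for the largest profit, and $L$ for the least integer such that $n$, $m$ and all data are below $2^L$.

Rinnooy Kan, Stougie and Vercellis [13] introduced the following heuristics. For a nonzero vector $w\ge0$ of $m$ weights, give item $j$ the *key*

$$\kappa_j(w)=\frac{w\cdot a_j}{c_j}.$$

Scan the items by increasing key, breaking ties by index, and accept each item that still fits. Let $z^G(w)$ be the resulting profit, and put $z^*=\max_w z^G(w)$. The choice of the best heuristic in the class leads to the following problem.

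WEIGHT SELECTION. Given an instance of (1) and an integer $K$, is $z^*\ge K$?

In [13] the problem is shown to be polynomially solvable for fixed $m$ and NP-complete for $m\ge n+1$. Its complexity class for more slowly growing $m$ is left open. Padding extends the NP-completeness to $m\ge n^\varepsilon$, but gives no classification below that range.

The same kind of question has since become central in data-driven algorithm design, where greedy knapsack heuristics are a basic example [8]. Parameters are optimized there by enumerating the regions on which the heuristic behaves in one way, and efficient methods for several parameters are a recognized open problem [2]. Hardness results for configuring integer programming, clustering and learning algorithms appear in [14]. We are not aware of an earlier completeness result for subpolynomial $m$, or of a tight time bound, for WEIGHT SELECTION.

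We show that selecting weights is, in a precise sense, as hard as exhaustive search in general. In Section 2 we describe every greedy order by about $2(m-1)\log_2n$ bits, and compute optimal weights for fixed $m\ge2$ in time $n^{2m-2}L^{O(m)}$. Section 3 contains the converse. The greedy algorithm can be made to read almost that many bits from its weights and to evaluate a prescribed Boolean circuit on them.

In Section 4 we deduce the answer to the question of [13]. We also prove that the exponent $2m-2$ can be improved for some $m$ exactly if circuits with $N$ inputs can be tested for satisfiability in time $2^{(1-\varepsilon)N}$, up to a polynomial factor. Section 5 treats approximately optimal weights. The same lower bound on the exponent holds for every constant approximation factor. Moreover, for instances in general position, the additive guarantee that [13] obtains from linear programming is the best possible for polynomial time weights, unless P = NP.

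## 2. Enumeration of the weights

We may scale the weights to lie in the simplex $\Delta=\{w\ge0:\ |w|=1\}$, where $|w|=\sum_iw_i$. For $j\ne k$ put $h_{jk}(w)=w\cdot(c_ja_k-c_ka_j)$. If $j<k$, then item $j$ precedes item $k$ exactly when $h_{jk}(w)\ge0$. If $j>k$, the condition is $h_{jk}(w)>0$.

Let $\delta=1/((m+1)!\,2^{2Lm})$. Put $\delta_{jk}=0$ for $j<k$ and $\delta_{jk}=\delta$ for $j>k$. We call the equations $h_{jk}(w)=\delta_{jk}$ and $w_i=0$ *critical*. There are fewer than $n^2+m$ of them.

**Lemma 2.1.** *Every order induced by some weights is induced by a point of $\Delta$ that is the unique solution of $|w|=1$ and $m-1$ critical equations.*

**Proof.** Fix such an order. Maximize $u\in[0,1]$ over $w\in\Delta$, subject to the conditions that define the order, with each strict inequality $h_{jk}(w)>0$ replaced by $h_{jk}(w)\ge u$. The optimum is positive and is attained at a vertex. By Cramer's rule it is at least $\delta$. Hence the polytope

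$$\{w\in\Delta:\ h_{jk}(w)\ge\delta_{jk}\text{ whenever $j$ precedes $k$}\}$$

is nonempty. All its points induce the given order, and any vertex is of the required form. □

Thus a positive answer to WEIGHT SELECTION has a certificate of

$$(m-1)\lceil\log_2(n^2+m)\rceil\tag{2}$$

bits. It is checked by solving the equations and running the greedy algorithm. This takes time $(nmL)^{O(1)}$, with an exponent independent of $m$.

Running the greedy algorithm separately for each certificate wastes a factor of about $n$. To avoid this we divide a run into phases in which no residual capacity changes its binary length. For one constraint this device is folklore.

**Lemma 2.2.** *Let $m$ be fixed. After preprocessing in time $nL^{O(m)}$, an ordered list of the items can be maintained so that each of the following takes time $L^{O(m)}$: exchanging two adjacent items, and computing the greedy value for the current order.*

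**Proof.** The *scale* of a residual capacity $r$ is the vector $\tau$ in which $\tau_i$ is the largest power of two not exceeding $r_i$, with $\tau_i=0$ if $r_i=0$. There are at most $(L+1)^m$ scales. Call item $j$ *small* for $\tau$ if $a_j\le\tau$, and *large* otherwise.

For each scale we store the sum $P(t)$ of the columns of the small items in positions $1,\dots,t$, and the corresponding sum of profits. If position $t$ holds a large item $j$, we also store the point $Q(t)=P(t-1)+a_j$. An exchange of positions $t$ and $t+1$ changes only the sums at $t$ and the points at $t$ and $t+1$.

We shall need the least $t>t_0$ with $Q(t)\le v$, for given $t_0$ and $v$. All coordinates are integers below $2^{2L+1}$. A point lies in $O(L)^m$ products of dyadic intervals, and the box $[0,v]$ is a union of $O(L)^m$ such products. Keep all pairs $(D,t)$, with $D$ a dyadic product containing $Q(t)$, in a lexicographically ordered balanced search tree. Queries and updates then take time $L^{O(m)}$.

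Suppose the greedy algorithm has scanned $t_0$ positions and has residual capacity $r$ of scale $\tau$. Use the data stored for $\tau$, and put $v=r+P(t_0)$. Let $t_1>t_0$ be the first position at which $v-P(t_1)\ge\tau$ fails; it is found by binary search. Let $t_2>t_0$ be the first position of a large item with $Q(t_2)\le v$. A position that does not exist is taken to be infinite.

By induction on $t$, for $t_0\le t<\min\{t_1,t_2\}$ the residual capacity after position $t$ is $v-P(t)\ge\tau$. Indeed, in this range all small items fit and no large item does. If $\min\{t_1,t_2\}$ is finite, the item in that position is accepted, and the scale drops in some coordinate. For $t_1$ this holds by definition. For $t_2$ there is an $i$ with $\tau_i<a_{ij}\le r_i<2\tau_i$, so the new residual capacity in constraint $i$ is below $\tau_i$.

The scale can drop at most $mL$ times. Hence $mL+1$ such steps complete the run, and the stored profit sums give its value. □

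**Theorem 2.3.** *For fixed $m\ge2$, optimal weights can be computed in time $n^{2m-2}L^{O(m)}$.*

**Proof.** Consider the $O(n^{2m-4})$ lines defined by $|w|=1$ and $m-2$ critical equations. By Lemma 2.1, every greedy order occurs on the intersection of one of these lines with $\Delta$.

On such a segment each $h_{jk}$ is affine, so each pair of items changes its relative order at most once. Take as stops the endpoints, the isolated zeros of the $h_{jk}$, and the midpoints between consecutive points of these two kinds. There are $O(n^2)$ stops, and every order on the segment occurs at one of them. Sort the stops, and list for each the pairs whose order changes on arrival.

We move to the next stop by repeatedly exchanging adjacent items that are in the wrong order for it. Such pairs are found by inspecting its list and the two new adjacencies created by each exchange. Each exchange removes one inversion. The whole segment therefore needs $O(n^2)$ exchanges and evaluations, and Lemma 2.2 completes the proof. □

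For $m=2$ and data of polylogarithmic length, this reduces the cubic bound of [13] to a nearly quadratic one.

## 3. Simulation of circuits by the greedy algorithm

Fix $m\ge2$ and $k\ge1$, and put $q=2^k$ and $N=2(m-1)k$. We read $y\in\{0,1\}^N$ as the binary digits of $m-1$ integers $t_1,\dots,t_{m-1}$ in $[0,q^2)$, and associate with it the weights

$$w(y)=(1,\ t_1+1,\ \dots,\ t_{m-1}+1).$$

Let $C$ be a circuit with $N$ inputs and $S\ge1$ binary NAND gates. The gates are numbered in topological order, and the last one is the output.

Karloff and Ruzzo [10] showed that a greedy scan in a fixed order can evaluate a circuit, and our treatment of the gates follows their idea. The additional task is to extract the input from the order. Choosing the first of $q$ items reveals only $k$ bits of $t_i$. We use that choice to determine where a second group of items exhausts its capacity. The number of counters accepted by then reveals the other $k$ bits.

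**Lemma 3.1.** *In time $2^k(N+S)^{O(1)}$ one can construct $n$ items, where $2^k\le n\le2N2^k+2S$, with positive integer sizes $s_j$, vectors $p_j\in\mathbb Z_+^m$ and a target $B$. All numbers have $O(N+S)$ bits, and the following hold.*

(i) *If the items are scanned by nondecreasing $w(y)\cdot p_j$, and each is accepted when the total size stays at most $B$, then the final total is $B-1+C(y)$.*

(ii) *If any set of items has total size $B$, then $C$ is satisfiable.*

**Proof.** We write numbers in a mixed radix system, whose positions we call *registers*. From most to least significant they are

$$E_1,F_1,T_1,\ \dots,\ E_{m-1},F_{m-1},T_{m-1},\ G_1,\dots,G_S,\ Z.$$

The digits of $B$ are $1$ in $E_i$, $q(q-1)$ in $F_i$, $q^2-1$ in $T_i$, $3$ in $G_g$, and $1$ in $Z$.

For each $i$ we create the items in the first four rows of the table below, and for each gate $g$ those in the last two rows.

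| Item | Range | Digits of the size | Local key |
|---|---|---|---|
| selector $x$ | $0\le x<q$ | $E_i:1$; $F_i:(q-1-x)(q-1)$; $T_i:(q-1-x)q$ | $\sum_{r=1}^x(rq-t_i-\frac12)$ |
| counter $x$ | $1\le x<q$ | $F_i:1$; $T_i:1$ | $\frac12-x$ |
| filler $(x,l)$ | $0\le x<q$, $0\le l<k$ | $F_i:2^l$ | $xq-t_i-\frac l{4k}$ |
| bit $l$ | $0\le l<2k$ | $T_i:2^l$ | $-l$ |
| value of $g$ | | $G_g:2$ | $0$ |
| slack of $g$ | | $G_g:1$ | $1$ |

Bit items represent the inputs of $C$, and value items represent the outputs of its gates. In addition to the digits listed, such an item has one unit in $G_g$ for each input wire of gate $g$ that it feeds. The value item of the last gate has digit $1$ in $Z$. All other digits are zero.

The radix of a register is one more than the maximum of the digit of $B$ and the sum of the digits of all items. Thus no carries occur when sizes are added. The registers $E_i,F_i,T_i$ take $O(k)$ bits each, and the others take $O(1)$ bits each.

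The *block* of a register consists of the items whose first nonzero digit lies there. Local keys have absolute value at most $q^3$. To each local key we add $3q^3$ times the position of the item's block in the list of registers. Then the blocks are scanned one after another.

The resulting keys are affine in $t_1,\dots,t_{m-1}$. Substituting $1=w_1$ and $t_i=w_{i+1}-w_1$, and multiplying by $4k$, turns them into integer linear forms in $w=w(y)$. Adding one constant to all coefficients of all forms makes them nonnegative without changing the order. These coefficient vectors are the $p_j$. The stated bounds on size and time follow directly.

We first prove (ii). In a set of total size $B$, the digits add up to those of $B$ in every register. Suppose that $\nu$ input wires of gate $g$ are fed by items of the set. Register $G_g$ gives

$$\nu+2x_{\rm value}+x_{\rm slack}=3,$$

so the value item belongs to the set exactly when $\nu\le1$. The value items therefore describe the computation of $C$ on the input given by the bit items. Register $Z$ forces the output to be $1$.

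For (i) we define the set $X$ that will be accepted. For each $i$ write $t_i=uq+v$ with $0\le u,v<q$, and put into $X$:

- selector $u$ and the counters $x>v$;
- all fillers $(x,l)$ with $x<u$;
- the fillers $(u,l)$ for which $2^l$ occurs in the binary expansion of $v$;
- the bit items of the binary expansion of $t_i$.

For a gate with $\nu$ true inputs under $y$, include the value item if $\nu\le1$ and the slack item if $\nu\ne1$.

In $F_i$ and $T_i$ the digits of $X$ sum to

$$(q-1-u)(q-1)+(q-1-v)+u(q-1)+v=q(q-1),$$

$$(q-1-u)q+(q-1-v)+t_i=q^2-1.$$

They sum to $1$ in $E_i$, to $3$ in $G_g$, and to $C(y)$ in $Z$. So $X$ has total size $B-1+C(y)$.

Assume inductively that, of the items scanned so far, exactly those in $X$ were accepted. If the next item is in $X$, it fits. Otherwise, note that the residual capacity has digit zero in all registers before the current block. It therefore suffices to check that the leading digit of the item exceeds the residual digit in its register.

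*Block $E_i$.* The term $rq-t_i-\frac12$ is negative for $r\le u$ and positive for $r>u$. Hence selector $u$ comes first, and it leaves digit zero.

*Block $F_i$.* The fillers $(u,l)$ have local keys in $(-v-\frac14,-v]$ and are scanned by decreasing $l$. They are preceded exactly by the counters with $x>v$ and the fillers with $x<u$. These all belong to $X$ and leave the digit $v$. A filler $(u,l)\notin X$ meets the digit $v\bmod 2^l<2^l$. All items after filler $(u,0)$ meet digit zero.

*Block $T_i$.* The block starts with digit $t_i$ and is scanned by decreasing $l$. A bit item $l\notin X$ meets the digit $t_i\bmod2^l<2^l$.

*Block $G_g$.* The block starts with digit $3-\nu$. A value item outside $X$ meets digit $1$, and a slack item outside $X$ meets digit $0$.

Thus exactly $X$ is accepted. □

It remains to realize the sizes and the order in one multi-knapsack instance.

**Theorem 3.2.** *In time $2^k(N+S)^{O(1)}$ one can construct an integer $B$ and an instance of (1) with $m$ constraints, $2^k\le n\le2N2^k+2S$ and $L=O(N+S)$, such that*

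$$z^G(w(y))=B-1+C(y)\qquad\text{for all }y\in\{0,1\}^N.$$

*Moreover, $z^*=z^I=B$ if $C$ is satisfiable, and $z^*=z^I=B-1$ otherwise.*

**Proof.** Take the items of Lemma 3.1, let $M=1+\max_i\sum_js_jp_{ij}$, and put

$$c_j=s_j,\qquad a_{ij}=s_j(M+p_{ij}),\qquad b_i=M(B+1)-1.$$

For binary $x$, each constraint is equivalent to $\sum_js_jx_j\le B$. The key of item $j$ is $M|w|+w\cdot p_j$. The assertions now follow from Lemma 3.1. □

Since $z^*=z^I$ on these instances, the lower bounds of the next section apply to any method that returns a feasible solution of value at least $z^*$, whether or not it uses weights.

## 4. Computational complexity of weight selection

We first let the number of constraints grow. Let $\mu(n)$ be a nondecreasing integer function, computable in time polynomial in $n$, with $2\le\mu(n)\le n+1$. A language belongs to $\mathrm{NP}[\mu]$ if, for some constant $r$, it has a polynomial time verifier whose certificates for inputs of length $\ell$ have

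$$r\,\mu(\ell^r)\lceil\log_2\ell\rceil$$

bits. The argument $\ell^r$ makes the class closed under polynomial many-one reductions.

The class equals P for bounded $\mu$ and NP for $\mu(n)\ge n^\varepsilon$. For $\mu(n)=\Theta(\log^dn)$ it is the class $\beta_{d+1}$ of the hierarchy of limited nondeterminism [4,11].

The parameterized counterpart is W[P]. It consists of the problems that, for parameter $d$, can be verified in time $f(d)\ell^{O(1)}$ with certificates of $g(d)\lceil\log_2\ell\rceil$ bits, where $f$ and $g$ are computable [6].

**Theorem 4.1.** *For every $\mu$ as above,* WEIGHT SELECTION *with $m=\mu(n)$ constraints is $\mathrm{NP}[\mu]$-complete under polynomial many-one reductions. With $m$ as the parameter,* WEIGHT SELECTION *is* W[P]*-complete.*

**Proof.** Membership in both classes follows from (2).

Take a language in $\mathrm{NP}[\mu]$ and an input of length $\ell\ge2$. Put $m_0=\mu(\ell^r)$ and $k=r\lceil\log_2\ell\rceil$. Since $2(m_0-1)k\ge m_0k$, the verifier on this input can be written as a circuit of polynomial size with $2(m_0-1)k$ inputs. As $2^k$ is polynomial in $\ell$, Theorem 3.2 gives an equivalent instance with $m_0$ constraints and $K=B$ in polynomial time.

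Add items that are too large to fit until $n\ge\ell^r$. Then $\mu(n)\ge m_0$, and we duplicate a constraint until there are $\mu(n)$ of them. Neither operation changes $z^*$.

For a problem in W[P] we may assume $g(d)\ge1$. Apply Theorem 3.2 to its verifier with $m=g(d)+1$ and $k=\lceil\log_2\ell\rceil$. This is a fixed-parameter reduction, and $m$ depends only on $d$. □

We turn to a fixed number of constraints. All algorithms are deterministic. Let $\alpha_m$ be the infimum of the $\alpha$ for which WEIGHT SELECTION with $m$ constraints can be solved in time $n^\alpha L^{O(1)}$. Let $\sigma\le1$ be the infimum of the $s$ for which satisfiability of circuits with $N$ inputs and $S$ gates can be decided in time $2^{sN}(N+S)^{O(1)}$. The next theorem uses no hypothesis.

**Theorem 4.2.** *For every $m\ge2$,*

$$(2m-2)\,\sigma\ \le\ \alpha_m\ \le\ 2m-2,$$

*and $\alpha_m/(2m-2)\to\sigma$ as $m\to\infty$. In particular, $\alpha_m<2m-2$ for some $m\ge2$ if and only if $\sigma<1$.*

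**Proof.** The upper bound is Theorem 2.3.

Suppose the problem can be solved in time $n^\alpha L^{O(1)}$. Then $\alpha\ge1$, since even deciding whether some item fits requires reading all items. Given a circuit with $N_0$ inputs, put $k=\lceil N_0/(2m-2)\rceil$, add unused inputs, and apply Theorem 3.2. Constructing and solving the instance takes time

$$2^{\alpha k}(N_0+S)^{O(1)}=2^{\alpha N_0/(2m-2)}(N_0+S)^{O(1)}.$$

Hence $\sigma\le\alpha/(2m-2)$.

Conversely, let $s>\sigma$. For a given instance, the verifier of Section 2 is a circuit of size $(nmL)^{O(1)}$ whose number of inputs is (2). Testing it for satisfiability shows that $\alpha_m\le(2m-2)s+c(s)$, where $c(s)$ does not depend on $m$. Thus $\limsup\alpha_m/(2m-2)\le s$, and the limit follows. □

So a running time $n^{2-\varepsilon}L^{O(1)}$ for two constraints would lower the exponent by a constant factor for all large $m$. It would also prove that NEXP does not have polynomial size circuits, since Williams [15] showed that this follows from $\sigma<1$.

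The proof of Theorem 3.1 in [13] states the time bound $O(n^{m+1}\log n)$, from a count of $O(n^m)$ exchanges. However, linear forms induce $\Theta(n^{2m-2})$ orders on $n$ generic points of $\mathbb R^m$ [3]. The conclusion of that theorem, polynomial solvability, is unaffected. By Theorem 4.2, attaining the stated bound for all $m$ would give $\sigma\le\frac12$.

We record the consequences under two standard hypotheses. ETH states that 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$ for some $\varepsilon>0$. SETH states that for every $\varepsilon>0$ there is a $d$ such that $d$-SAT cannot be solved in time $O(2^{(1-\varepsilon)N})$. They imply $\sigma>0$ and $\sigma=1$, respectively.

**Corollary 4.3.** (i) *Under ETH,* WEIGHT SELECTION *with $m=\mu(n)$ is in* P *if and only if $\mu$ is bounded, and it is not* NP*-hard if $\mu(n)=n^{o(1)}$.*

(ii) *Under SETH, for every $m\ge2$ and $\varepsilon>0$ there is a constant $\gamma$ such that the problem with $m$ constraints cannot be solved in time $O(n^{2m-2-\varepsilon})$, even if all data are at most $n^\gamma$.*

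**Proof.** (i) For bounded $\mu$ apply Theorem 2.3. Suppose that $\mu$ is unbounded and that the problem can be solved in time $O(\ell^c)$. For fixed $m$ and large $n$, duplicating constraints gives an equivalent instance with $\mu(n)$ constraints and length $O(n^2L)$. Hence $\alpha_m\le2c$ for all $m$, and $\sigma=0$.

If $\mu(n)=n^{o(1)}$, every language in $\mathrm{NP}[\mu]$ can be decided in time $2^{\ell^{o(1)}}$. Under ETH this excludes 3-SAT.

(ii) We may assume $\varepsilon<1$. By the sparsification lemma [9], SETH gives constants $d$ and $D$ such that $d$-SAT with at most $DN$ clauses cannot be solved in time $O(2^{(1-\varepsilon/(2m))N})$. These formulas are circuits with $O(N)$ gates. The reduction in Theorem 4.2 then has $L=O(N)=O(\log n)$, and the excluded running time would solve them in time $2^{(1-\varepsilon/(2m-2))N}N^{O(1)}$. □

The reductions in Theorem 4.1 use numbers with polynomially many bits. We leave open the exact classification for growing $m$ when the data are written in unary.

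## 5. Worst-case error of efficiently computable weights

One might hope that good weights are cheaper than optimal ones. The following gap version of Theorem 3.2 shows that the lower bounds persist. We use rational data, to be multiplied by a common denominator. The unit vectors are denoted by $e_i$ and the all-ones vector by $\mathbf 1$.

**Theorem 5.1.** *Fix $0<\varepsilon<1$, and let $m$, $k$ and $C$ be as in Section 3. In time $2^k(N+S)^{O(1)}$ one can construct an instance with $m$ constraints, $O(N2^k+S)$ items and $L=O(N+S)$, such that $z^*\ge(m-1)c_{\max}$ if $C$ is satisfiable, and $z^*\le\varepsilon c_{\max}$ otherwise.*

**Proof.** We may assume that $1/\varepsilon$ is an integer. Take the items of Lemma 3.1, and multiply all $s_j$ and $B$ by $m$. Put $U=\sum_js_j$ and

$$R=mq^2,\quad \zeta=\frac{\varepsilon}{4m},\quad \theta=\frac{\zeta}{8RU},\quad \eta=\frac{\theta}{4m},\quad M=4RU\big(1+\max_{i,j}p_{ij}\big).$$

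The instance has one program item for each $j$, and three further items for each $i=2,\dots,m$.

| Item | Profit | Column |
|---|---|---|
| program item $j$ | $7\theta s_j$ | $\theta s_j(e_1+p_j/M)$ |
| prize $i$ | $1$ | $e_i+\eta\mathbf 1$ |
| guard $i$ | $\zeta$ | $\zeta(1+\eta R)e_i$ |
| tester $i$ | $3\zeta$ | $\theta e_1+\zeta e_i$ |

The capacities are $b_1=\theta(B+\frac12)$ and $b_i=1+\zeta/2$ for $i\ge2$. We have $c_{\max}=1$, and the items other than prizes have total profit at most $4m\zeta=\varepsilon$.

In each constraint, the terms $\theta s_jp_j/M$ and $\eta\mathbf 1$ contribute at most $\theta/2\le\zeta/2$ altogether. This gives the following description of feasibility.

(a) Constraint 1 holds exactly when the sum of the selected $s_j$, plus the number of selected testers, is at most $B$.

(b) Constraint $i\ge2$ fails exactly when prize $i$ is selected together with guard $i$ or tester $i$.

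The keys of the four kinds of items are, in the order of the table,

$$\frac{w_1+w\cdot p_j/M}{7},\qquad w_i+\eta|w|,\qquad w_i+\eta Rw_i,\qquad \frac{w_i+\theta w_1/\zeta}{3}.$$

Suppose that $C(y)=1$, and use $w=w(y)$. The program items have keys at most $2/7$, and all other items have keys at least $1/3$. By Lemma 3.1(i) the program items reach the total $B$, so every tester is rejected. Since $|w|<R\le Rw_i$, each prize precedes its guard. All $m-1$ prizes are accepted.

Conversely, suppose that prize $i$ is accepted for some $w$. If guard $i$ preceded it, the guard would be accepted and would block the prize. Hence $Rw_i\ge|w|>0$. It follows that $\theta w_1\le\theta Rw_i\le\zeta w_i$, so tester $i$ has key at most $2w_i/3$ and precedes the prize.

This tester must have been rejected, and only constraint 1 can have caused that. At that moment the sum in (a) was exactly $B$. There are fewer than $m$ testers, while $B$ and all $s_j$ are multiples of $m$. So the selected $s_j$ alone sum to $B$, and $C$ is satisfiable by Lemma 3.1(ii). □

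In the next statement, weights are to be returned with $(mL)^{O(1)}$ bits. By Lemma 2.1 this excludes no order.

**Corollary 5.2.** *Fix $0<\varepsilon<1$. Consider an algorithm that always returns weights with*

$$z^G(w)\ge\varepsilon z^*\qquad\text{or}\qquad z^G(w)\ge z^*-(m-1-\varepsilon)c_{\max}.$$

*If it runs in time $n^\alpha L^{O(1)}$, with $\alpha\ge1$, for a fixed $m\ge2$, then $\alpha\ge(2m-2)\sigma$. If it runs in time $f(m)(nL)^{O(1)}$ for all $m\ge2$, with $f$ computable, then* W[P] = FPT.

**Proof.** Apply Theorem 5.1 with $\varepsilon/2$. The returned weights have value at least $\varepsilon c_{\max}$ exactly when $C$ is satisfiable, and one greedy run computes that value. Now argue as in Theorems 4.1 and 4.2. □

We compare this with what linear programming achieves. Call an instance *in general position* if no vector $\lambda$ satisfies $\lambda\cdot a_j=c_j$ for more than $m$ items. For such an instance, let $\lambda$ be optimal dual multipliers of the $m$ knapsack constraints in the LP-relaxation of (1). If $\lambda=0$, all items fit and any weights are optimal. Otherwise the argument of [13] gives

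$$z^G(\lambda)\ \ge\ z^I-mc_{\max}\ \ge\ z^*-mc_{\max}.\tag{3}$$

Indeed, in an optimal LP solution the items with key below $1$ are at value $1$, so the greedy algorithm accepts them all. Items with key above $1$ are at value $0$, and at most $m$ items have key $1$.

An example in [13] shows that even the best weights can lose almost $mc_{\max}$ against $z^I$. Our last result shows that efficiently computable weights must lose almost that much against $z^*$ itself. The proof counts violated linear inequalities, as do the hardness results for feasible subsystems in [7]. The use of $d$-SUM for geometric problems goes back at least to [12].

**Theorem 5.3.** *Fix $0<\varepsilon<1$. Suppose an algorithm returns, for every instance in general position, weights with*

$$z^G(w)\ge z^*-(m-\varepsilon)c_{\max}.$$

*If it runs in time polynomial in $n$, $m$ and $L$, then* P = NP. *If it runs in time $f(m)(nL)^{O(1)}$, with $f$ computable, then* W[1] = FPT.

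**Proof.** We reduce from the following problem, which is W[1]-hard with parameter $d$ [1,5] and NP-hard when $d$ is part of the input.

$d$-SUM. Given an integer $T$ and nonempty sets $D_1,\dots,D_d\subseteq\{1,\dots,T\}$, are there $s_l\in D_l$ with $s_1+\dots+s_d=T$?

Put $m=d+1$, let $Q$ be the sum of the cardinalities of the $D_l$, and set

$$\gamma=\frac1{12mT},\qquad \zeta=\frac{\varepsilon}{16mQ},\qquad \eta=\frac{\zeta}{6mT}.$$

Make a list of $2Q$ linear forms $g$. It contains the $Q$ forms $w_l-sw_m$ with $s\in D_l$, and $Q$ copies of $g_0(w)=w_1+\dots+w_d-Tw_m$. To each form $g$ in the list attach the two forms $h(w)=2\gamma|w|\pm g(w)$. We identify these with their coefficient vectors, whose entries are at most $2T$ in absolute value.

For each $i=1,\dots,m$ create a prize with profit $1$ and column $e_i+2T\eta\mathbf 1$. For each of the $4Q$ forms $h$, give this prize a guard with profit $\zeta$ and column $\zeta(e_i+2T\eta\mathbf 1+\eta h)$. All capacities equal $1+\zeta(Q-d+\frac12)$.

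The guards have total profit $\varepsilon/4$. In each constraint, the terms containing $\eta$ contribute between $0$ and $3mT\eta=\zeta/2$. Hence constraint $i$ fails exactly when prize $i$ is selected with more than $Q-d$ of its guards. A prize is therefore accepted exactly when at most $Q-d$ of its guards precede it.

To obtain general position, replace $c_j$ by $c_j+\xi^j$ for a small $\xi>0$. Any $m+1$ columns satisfy a nontrivial integer relation $\sum_j\nu_ja_j=0$ whose coefficients have polynomially many bits. If these items violated general position, $\xi$ would be a root of the nonzero polynomial $\sum_j\nu_j(c_j+\xi^j)$. By Cauchy's bound on roots, a sufficiently small $\xi$ with polynomially many bits excludes this for all sets of columns. We also require that $\xi<\varepsilon/(8m)$ and that every key changes by less than $\eta\gamma/2$ on $\Delta$.

Before the perturbation, the key of a guard exceeds that of its prize by $\eta h(w)$. After it, for $w\in\Delta$, the guard precedes the prize if $h(w)\le-\gamma$ and follows it if $h(w)\ge\gamma$. Of the two guards attached to a form $g$, at most one precedes the prize. Neither does if $g(w)=0$, and exactly one does if $|g(w)|\ge3\gamma$.

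If $(s_1,\dots,s_d)$ solves the $d$-SUM instance, take $w$ proportional to $(s_1,\dots,s_d,1)$. Then $g_0$ and $d$ other forms vanish, so all $m$ prizes are accepted.

Conversely, suppose that a prize is accepted for some $w\in\Delta$. Then at most $Q-d$ forms in the list satisfy $|g(w)|\ge3\gamma$. So $|g_0(w)|<3\gamma$, and at least $d$ of the other forms are also below $3\gamma$ in absolute value. Since $g_0(w)=1-(T+1)w_m$, we get $w_m\ge1/(4T)$. With $t_l=w_l/w_m$, this yields

$$|t_1+\dots+t_d-T|<\frac1m,$$

and $|t_l-s|<1/m$ for at least $d$ pairs $(l,s)$ with $s\in D_l$. Each $l$ occurs in at most one such pair, and hence in exactly one, say $(l,s_l)$. Then $|s_1+\dots+s_d-T|<(d+1)/m=1$, so the $s_l$ form a solution.

If a solution exists, the algorithm returns weights of value at least $m-(m-\varepsilon)(1+\xi)>\varepsilon/2$. If none exists, all weights have value at most $\varepsilon/4+2\xi<\varepsilon/2$. One greedy run distinguishes the two cases. □

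## References

[1] A. Abboud, K. Lewi and R. Williams, Losing weight by gaining edges, in: Proc. ESA 2014, Lecture Notes in Computer Science 8737 (Springer, Berlin, 2014) 1–12.

[2] M.-F. Balcan, C. Seiler and D. Sharma, Accelerating ERM for data-driven algorithm design using output-sensitive techniques, arXiv:2204.03569.

[3] T.M. Cover, The number of linearly inducible orderings of points in $d$-space, SIAM J. Appl. Math. 15 (1967) 434–439.

[4] J. Díaz and J. Torán, Classes of bounded nondeterminism, Math. Systems Theory 23 (1990) 21–32.

[5] R.G. Downey and M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], Theoret. Comput. Sci. 141 (1995) 109–131.

[6] J. Flum and M. Grohe, Parameterized Complexity Theory (Springer, Berlin, 2006).

[7] P. Giannopoulos, C. Knauer and G. Rote, The parameterized complexity of some geometric problems in unbounded dimension, in: Proc. IWPEC 2009, Lecture Notes in Computer Science 5917 (Springer, Berlin, 2009) 198–209.

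[8] R. Gupta and T. Roughgarden, A PAC approach to application-specific algorithm selection, SIAM J. Comput. 46 (2017) 992–1017.

[9] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[10] H.J. Karloff and W.L. Ruzzo, The iterated mod problem, Inform. and Comput. 80 (1989) 193–204.

[11] C.M.R. Kintala and P.C. Fischer, Refining nondeterminism in relativized polynomial-time bounded computations, SIAM J. Comput. 9 (1980) 46–53.

[12] C. Knauer, H.R. Tiwary and D. Werner, On the computational complexity of Ham-Sandwich cuts, Helly sets, and related problems, in: Proc. STACS 2011, LIPIcs 9 (2011) 649–660.

[13] A.H.G. Rinnooy Kan, L. Stougie and C. Vercellis, A class of generalized greedy algorithms for the multi-knapsack problem, Discrete Appl. Math. 42 (1993) 279–290.

[14] D. Sharma, Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms, arXiv:2611.41887 (2026).

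[15] R. Williams, Improving exhaustive search implies superpolynomial lower bounds, SIAM J. Comput. 42 (2013) 1218–1244.
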